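# Collaborative Clustering with Malicious Users: Sample Complexity and Efficient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study collaborative clustering when an adversary controls a fraction of the users, possibly a large majority. Each user is assigned a fixed number $w$ of the $n$ items, the model parameters are fixed and known, and the algorithm may check the clusters of a few random items. We find the exact fraction of honest users below which accurate clustering is impossible. Above it, for $\log^3n\le s\le cn$ and with order $(n/s)\log^2(n/s)$ checks, misclassifying at most $s$ items takes $\Theta(n(n/s)^{\tau-1}\log(n/s))$ randomly assigned users. Under adaptive assignment it takes $n(n/s)^{\tilde\tau-1}$ users, up to logarithmic factors. Here $\tilde\tau\le\tau\le w$ are explicit integers, and running time is unrestricted.

For constant error rates we give a polynomial-time algorithm, DenseSpec. For $2\le t\le w$, it approaches an explicitly defined error rate $e_t$ with $\tilde O(n^{t/2})$ randomly assigned users. A low-degree lower bound gives evidence that beating $e_t$ in polynomial time takes $n^{(t+1)/2-o(1)}$ users. If items are instead assigned along expander walks, DenseSpec approaches the information-theoretically optimal error rate with $O(n)$ users.

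**Keywords:** Collaborative clustering, adversarial ratings, sample complexity, statistical–computational gaps

## 1. Introduction

In collaborative clustering, items must be grouped from the ratings of users who have unknown tastes and who each rate only a few items. Ok, Yun, Proutiere and Mochaourab (2017) introduced the problem and reached three conclusions for honest users. Order $n\log(n/s)$ ratings are necessary and sufficient to misclassify at most $s$ of $n$ items. A polynomial-time algorithm attains this bound. Choosing the assignments adaptively saves at most a constant factor.

A user who gives too few ratings to be classified also gives too few to be screened, so it matters how these conclusions depend on honesty. We answer this question for every fixed instance of the model and every fraction of malicious users. Accuracy can have a polynomial price, and adaptivity can save a polynomial factor. The adversary can also turn the data into an instance of a problem believed to be computationally hard, although a suitable non-adaptive assignment prevents this.

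### 1.1. Model and Objectives

Each item $v\in[n]$ has a cluster $\sigma(v)\in[K]$. The clusters are independent with law $\alpha$, and $\alpha_*=\min_i\alpha_i>0$. Each user $u\in[m]$ receives a tuple $S_u$ of $w\ge2$ distinct items and returns $X_u\in\mathcal X=\{0,1,*\}^w$, where $*$ means "not rated".

**Honest ratings.** An honest user has type $\ell$ with probability $\beta_\ell$. She rates each assigned item with probability $q$, and likes an item of cluster $i$ with probability $p_{\ell i}$. If her items have clusters $k\in[K]^w$, she therefore returns $x$ with probability
$$f(k;x)=\sum_\ell\beta_\ell\prod_{l=1}^w g_{\ell k_l}(x_l),\qquad \big(g_{\ell i}(1),g_{\ell i}(0),g_{\ell i}(*)\big)=\big(qp_{\ell i},\,q(1-p_{\ell i}),\,1-q\big).$$
Our proofs use only that $f$ is a finite kernel that treats the $w$ positions symmetrically.

**Malicious users.** Each user is honest with probability $\gamma>0$, independently. The answers of the others are chosen by an adversary who knows $\sigma$ and the algorithm, but not the algorithm's coins.

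**Assignments.** We consider three scenarios.

(i) *Random.* The $S_u$ are independent and uniform.

(ii) *Walk.* The $S_u$ are independent stationary walks on a constant-degree expander with vertex set $[n]$, conditioned to have distinct vertices.

(iii) *Adaptive.* Users arrive in sequence, and the algorithm chooses $S_u$ from what it has seen.

In (i) and (ii), the adversary first sees all assignments and all honest answers. In (iii), it sees the past and the current assignment.

**Checks and performance.** When $\gamma\le1/2$, malicious users can imitate an unrelated clustering, so some trusted information is unavoidable. A *check* reveals $(v,\sigma(v))$ for a fresh uniform item $v$, which the adversary cannot foresee. The algorithm makes at most $r$ checks and outputs a labeling. Its *error* is the expected number of mislabeled items under the worst adversary.

The parameters $\alpha,f,w,\gamma$ are fixed and known, and $n$ is large. Constants $c,C>0$ depend only on these parameters and on any fixed accuracy parameters.

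### 1.2. Main Results

Section 3.1 defines integers $\tilde\tau\le\tau$ in $[w]\cup\{\infty\}$ and error rates $e_2\ge\dots\ge e_w$. It also defines a threshold $\gamma^*$ such that $\tau<\infty$ if and only if $\gamma>\gamma^*$.

**Sample complexity – Random assignment.**

**Theorem 1** *There are $c,C>0$ such that the following holds for $\log^3n\le s\le cn$.*

*(i) If $\gamma>\gamma^*$, $m\ge Cn(n/s)^{\tau-1}\log(n/s)$ and $r\ge C(n/s)\log^2(n/s)$, then under random assignment some algorithm, not necessarily efficient, has error at most $s$.*

*(ii) If $\gamma>\gamma^*$, $m\le cn(n/s)^{\tau-1}\log(n/s)$ and $r\le cn$, then under random assignment every algorithm has error greater than $s$.*

*(iii) If $\gamma\le\gamma^*$ and $r\le cn$, every algorithm has error at least $cn$, for any $m$ and any assignment.*

**Sample complexity – Adaptive assignment.**

**Theorem 2** *Let $\gamma>\gamma^*$. There are $c,C>0$ such that the following holds under adaptive assignment, for $\log^3n\le s\le cn$.*

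*(i) If $m\ge Cn(n/s)^{\tilde\tau-1}\log^2(n/s)$ and $r\ge C(n/s)\log^2(n/s)$, some algorithm, not necessarily efficient, has error at most $s$.*

*(ii) If $m\le cn(n/s)^{\tilde\tau-1}$ and $r\le cn$, every algorithm has error greater than $s$.*

Three remarks are in order.

1. With $\gamma=1$ and distinguishable clusters, $\tau=1$, and Theorem 1 gives the rate of Ok et al. (2017).
2. For a fixed error rate $s/n$, a linear number of users and a constant number of checks suffice for every $\gamma>\gamma^*$.
3. No non-adaptive assignment improves on Theorem 1 by more than the logarithm (Appendix B.1). When $\tilde\tau<\tau$, the polynomial gain in Theorem 2 therefore requires adaptivity.

**The DenseSpec algorithm and its efficiency.**

**Theorem 3** *Fix $\epsilon>0$ and $2\le t\le w$. There is $C$ such that DenseSpec, with suitable constant parameters and $C$ checks, runs in polynomial time and satisfies the following.*

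*(i) Under random assignment, its error is at most $(e_t+\epsilon)n$ if $m\ge Cn^{t/2}$ ($t$ even) or $m\ge n^{t/2}\log n$ ($t$ odd).*

*(ii) Under walk assignment on a sufficiently good expander, its error is at most $(e_w+\epsilon)n$ if $m\ge Cn$.*

With $o(n)$ checks, no algorithm beats the rate $e_w$, and $e_w=0$ when $\gamma>\gamma^*$ (Proposition 5). The next theorem is evidence, though not a proof, that part (i) is optimal among polynomial-time algorithms. A statistic has *degree* $d$ if it is a sum of terms that each depend on at most $d$ users and arbitrarily on any side information.

**Theorem 4** *Fix $2\le t\le w$ and $\epsilon,\xi>0$. Consider random assignment with $m\le n^{(t+1)/2-\xi}$ and $r\le\sqrt n$. There are laws $\mathbb P,\mathbb P_0$ for the ratings and some side information such that:*

*(i) one run of any algorithm with error at most $(e_t-\epsilon)n$ distinguishes $\mathbb P$ from $\mathbb P_0$ with advantage $\epsilon-o(1)$;*

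*(ii) every statistic $F$ of degree at most $n^{\xi/(t+1)}$ satisfies $|\mathbb EF-\mathbb E_0F|\le o(1)\sqrt{\operatorname{Var}_0F}$.*

## 2. Related Work

Recovering only the item side from sparse honest data has been studied for bipartite block models (Florescu and Perkins, 2016; Ndaoud et al., 2022) and for matrix completion (Cao et al., 2023). Robust community detection, see for instance Hopkins et al. (2026), concerns pairwise observations.

Our use of checks follows the semi-verified model of Charikar et al. (2017). Steinhardt et al. (2016) tolerate a malicious majority of raters, with a number of ratings per user that grows polynomially in $1/\gamma$ and in the inverse accuracy.

The closest work is Meister and Valiant (2018). For binary items and one type of honest user, correct with probability $p$, they found the threshold $\gamma^*=(2p)^{-w}$. Their result needs a dataset of more than $n^w$ users, of which their algorithm queries a linear portion. We determine the threshold for every model and show that $O(n)$ randomly assigned users suffice above it. We also find the dependence on the accuracy.

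The exponent $t/2$ is familiar from random and planted constraint satisfaction (Feldman et al., 2015; Allen et al., 2015; Barak and Moitra, 2016). Guruswami et al. (2023) allow an adversarial hypergraph with random constraints, whereas our hypergraph is random and our constraints are adversarial. With one noiseless user type, our problem is approximate list decoding of a direct product code. Efficient decoders on structured hypergraphs are due to Dinur et al. (2019) and Jeronimo et al. (2021). The combination of expander walks and regularity in Theorem 3(ii) comes from the latter.

Several other tools are borrowed. Decorrelation by revealing random labels is due to Montanari (2008) and Raghavendra and Tan (2012); we need a version that stays accurate for rare patterns. The duality argument for dense models is due to Gowers (2010) and Reingold et al. (2008), and the refinement step follows Frieze and Kannan (1999). Theorem 4 uses the low-degree method (Hopkins and Steurer, 2017; Brennan et al., 2021).

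## 3. Fundamental Performance Limits

### 3.1. Masking

For a set of cluster patterns $\mathcal B\subset[K]^w$, let
$$\Lambda(\mathcal B)=\sum_{x\in\mathcal X}\max_{k\in\mathcal B}f(k;x).$$
Its logarithm is known as maximal leakage (Issa et al., 2020). Call $\mathcal B$ *maskable* if $\gamma\Lambda(\mathcal B)\le1$. Equivalently, some distribution $Q$ satisfies $Q\ge\gamma f(k;\cdot)$ for all $k\in\mathcal B$. If malicious users then answer from $(Q-\gamma f(k;\cdot))/(1-\gamma)$, a user's answer has law $Q$ whichever $k\in\mathcal B$ is true. We say that the adversary *masks* $\mathcal B$.

For $i\ne j$, two families of sets matter.

- An *$ij$-cube of dimension $t$* is a set $\{i,j\}^t\times\{k\}$ with $k\in[K]^{w-t}$, up to reordering of the positions.
- The *$ij$-ball of radius $t$* around $k\in[K]^w$ consists of the patterns obtained from $k$ by changing at most $t$ entries from $i$ to $j$.

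Let $\tau_{ij}$ be the least dimension of an unmaskable $ij$-cube, and $\tilde\tau_{ij}$ the least radius of an unmaskable $ij$-ball, with $\min\emptyset=\infty$. Set
$$\tau=\max_{i\ne j}\tau_{ij},\qquad\tilde\tau=\max_{i\ne j}\tilde\tau_{ij},\qquad\gamma^*=\max_{i\ne j}\ \min_{ij\text{-cubes }\mathcal B}\frac1{\Lambda(\mathcal B)}.$$

The rates $e_t$ describe an adversary that concedes a *hint* about each item and masks only correlations of order at most $t$. A *$t$-mask* is a joint law of $(\nu_l,k_l)_{l\le w}$ and $X\in\mathcal X$ such that:

- **(M0)** The pairs $(\nu_l,k_l)$ are i.i.d. The hint $\nu_l$ is a random distribution on $[K]$ with mean $\alpha$, and $k_l$ has law $\nu_l$ given $\nu_l$.
- **(M1)** $\mathbb P(X=x\mid\nu,k)\ge\gamma f(k;x)$ for all $x$.
- **(M2)** Given $\nu=(\nu_1,\dots,\nu_w)$, the answer $X$ is independent of $k_J$ for every $J\subset[w]$ of size $t$.

Let $e_t$ be the largest value of $\mathbb E[1-\max_i\nu_1(i)]$ over $t$-masks.

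**Proposition 5** *(i) We have $\tilde\tau\le\tau$. The conditions $\gamma>\gamma^*$, $\tau<\infty$, $\tilde\tau<\infty$ and $e_w=0$ are equivalent.*

*(ii) Under any assignment, every algorithm has error at least $e_w(n-r)$.*

*(iii) If $t<\tilde\tau$ and $\gamma$ is not one of the finitely many values $1/\Lambda(\mathcal B)$, then $e_t>0$.*

### 3.2. Outline of the Proofs of Theorems 1 and 2

Under random assignment, the adversary finds a large set of items that meets each $S_u$ fewer than $\tau$ times, and masks cubes on it. An adaptive algorithm would assign those items together. Against it, the adversary hides a sparse secret set and masks balls.

For the upper bounds, checks make the posterior nearly independent on typical tuples. If it remains uncertain about $s$ items, an unmaskable set of patterns is possible on many tuples. An adaptive algorithm assigns such a tuple and gains information. Under random assignment, we must pass from typical tuples to the few observed ones, on which the posterior may depend arbitrarily. A contraction inequality does this at the optimal density. Complete proofs are in Appendices B–E.

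## 4. The DenseSpec Algorithm

DenseSpec splits the items into a bounded number of cells and uses the checks only to name them. The model enters only through the choice of constants.

### 4.1. Dense Models (the Dense step)

The first step replaces any set of users by a bounded tensor with the same statistics of order $t$.

**Lemma 6** *Fix $\theta>0$ and $J\subset[w]$ of size $t\ge2$. Consider random assignment with $m\ge Cn^{t/2}$ ($t$ even) or $m=\lceil n^{t/2}\log n\rceil$ ($t$ odd), or walk assignment with $t=w$, a sufficiently good expander and $m\ge Cn$. With probability at least $1-\theta$ over the assignment, the following holds. For every $T\subset[m]$, one can compute in polynomial time $R:[n]^J\to[-1,1]$ such that, for all $z_l:[n]\to[-1,1]$,*
$$\Big|\frac1m\sum_{u\in T}\prod_{l\in J}z_l(S_{u,l})-\frac1{n^t}\sum_{v\in[n]^J}R(v)\prod_{l\in J}z_l(v_l)\Big|\le\theta .$$

### 4.2. Spectral Refinement (the Spec step)

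For $l\in J$, view $R$ as an integral operator $R_l:L^2([n]^{J\setminus l})\to L^2([n])$, with uniform probability measures. The second step makes its leading singular functions nearly constant on cells.

**Algorithm 1** DenseSpec

*Input:* the ratings, an order $t$ ($t=w$ for walks) and an accuracy $\delta$.

1. Keep only as many users as Theorem 3 requires. Let $\mathcal P_0=\{[n]\}$ and $G=\lceil\delta^{-2}\rceil$.
2. For $g=0,\dots,G-1$, set $\theta=\delta/|\mathcal P_g|^w$ and start from $\mathcal P_{g+1}=\mathcal P_g$. For every $x\in\mathcal X$, every $J$ of size $t$ and every tuple of cells $\mathbf c\in\mathcal P_g^w$:
   - **Dense.** Compute $R$ for $T=\{u:X_u=x,\ S_u\in c_1\times\dots\times c_w\}$.
   - **Spec.** Refine $\mathcal P_{g+1}$ so that each unit left singular function in a singular value decomposition of each $R_l$, with singular value above $\theta$, varies by at most $\theta^2$ on every cell.
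3. Give each cell of $\mathcal P_G$ the most frequent label among its checks.

## 5. Examples

**One user type.** Let $K=2$ and $q=1$, and let honest users report each label correctly with probability $p>1/2$. A cube of dimension $t$ has $\Lambda=(2p)^t$. Thus $\gamma^*=(2p)^{-w}$, and $\tau$ takes every value in $[w]$ as $\gamma$ varies. For $p=0.52$, four percent of malicious users already give $\tau=2$.

For $p=1$, $w=10$ and $\gamma=0.1$, we have $\tau=4$. The largest balls of radius one have $\Lambda=11$, so $\tilde\tau=1$. Random assignment needs order $n(n/s)^3\log(n/s)$ users, while adaptive assignment needs $O(n\log^2(n/s))$.

**Two opposite user types.** Take the model simulated by Ok et al. (2017): $\alpha=\beta=(\frac12,\frac12)$, $p=(0.8,0.2;0.2,0.8)$, $q=1$ and $w=10$. Identify the clusters with $\{0,1\}$, and let $d$ be the Hamming distance between $k$ and $x$. The maximum of $2^{10}f(k;x)$ is about $54.98$ over even $d$ and $13.74$ over odd $d$. Hence $\gamma^*\approx0.018$.

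For $\gamma=1/40$, the kernel $2^{-10}(1+\frac12(-1)^d)$ dominates $\gamma f$. The adversary can therefore turn the data into exactly a noisy 10-XOR instance. Here $e_9=\frac12$ and $e_{10}=0$. For any fixed error rate, $O(n)$ randomly assigned users suffice in principle, DenseSpec uses $O(n^5)$, and Theorem 4 suggests that $n^{5-o(1)}$ are needed in polynomial time. Under walk assignment, DenseSpec uses $O(n)$.

## 6. Conclusion

With malicious users, the sample complexity of collaborative clustering is governed by unmaskable cubes under random assignment and by unmaskable balls under adaptive assignment. Several questions remain. Theorem 2 leaves a factor $\log^2(n/s)$. The constants in DenseSpec are of tower type, and we have no efficient algorithm with the optimal dependence on $s$. Finally, all our results keep $w$ and $K$ fixed.

## Appendix A. Proof of Proposition 5

**Two facts about masks.** Let $\pi$ be the law of a hint. Conditions (M0)–(M2) say that $\pi$ has mean $\alpha$ and that, for all continuous $F$ with values in $[0,1]$ and all $y\in[K]^w$, $x$ and $J$,
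$$\begin{aligned}
&\mathbb E[F(\nu)\mathbb 1_{k=y}]=\textstyle\int F(\nu)\prod_l\nu_l(y_l)\,d\pi^{\otimes w},\\
&\mathbb E[F(\nu)\mathbb 1_{k=y}(\mathbb 1_{X=x}-\gamma f(y;x))]\ge0,\\
&\mathbb E\big[F(\nu)\mathbb 1_{X=x}\big(\mathbb 1_{k_J=y_J}-\textstyle\prod_{l\in J}\nu_l(y_l)\big)\big]=0 .
\end{aligned}\tag{1}$$
These relations pass to weak limits. In particular, $e_t$ is attained.

The set of hint tuples $\nu$ admitting a kernel $Q_\nu(k;x)$ that satisfies (M1) and (M2) is closed, so it contains $(\operatorname{supp}\pi)^w$. By Carathéodory's theorem, we may replace $\pi$ by a finitely supported law on $\operatorname{supp}\pi$ with the same mean and the same value.

The adversary *plays* such a mask as follows. It draws a hint $\nu_v$ for each item, independently, from its conditional law given $\sigma(v)$. It then makes each answer follow $Q_\nu(k;\cdot)$, which is possible by (M1).

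**(i)** A cube of dimension $t$ lies in a ball of radius $t$, and every ball lies in some cube. This proves all claims except the one about $e_w$.

Suppose $\tau_{ij}=\infty$. The hint that merges $i$ with $j$ and reveals all other labels gives a $w$-mask of positive value.

Conversely, in a $w$-mask the product of the supports of $\nu_1,\dots,\nu_w$ is almost surely maskable. If the value is positive, some pair $i\neq j$ lies in the support of a hint with positive probability. So does each single label. Hence every $ij$-cube is maskable.

**(ii)** Play an optimal $w$-mask. Given the hints, the ratings carry no information on $\sigma$. An unchecked item is thus mislabeled with probability at least $e_w$.

**(iii)** Choose $i,j$ with $\tilde\tau_{ij}>t$. Use the hint $(1-\rho)\delta_i+\rho\delta_j$ together with point masses at the labels other than $i$. For small $\rho$, these can be weighted to have mean $\alpha$, and the value is positive.

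Fix a hint tuple. Let $Z$ be the set of positions that have the mixed hint and label $j$, and let $k^Z$ be the resulting pattern. The patterns with $|Z|\le t$ form a ball with $\gamma\Lambda<1$. So there is a distribution $Q$ with $Q(x)>\gamma f(k^Z;x)$ for all $x$ and all $|Z|\le t$.

Put $Q_Z=f(k^Z;\cdot)$ for $|Z|>t$, and determine the other $Q_Z$ from the square linear system
$$\mathbb E[Q_Z\mid Z\supset T]=Q\qquad(|T|\le t).$$
As $\rho\to0$, this system tends to $Q_T=Q$. For small $\rho$ it therefore has a unique solution, close to $Q$, and (M1) holds. Summing over $x$ and using uniqueness shows that each $Q_T$ has mass one. The indicators $\mathbb 1_{Z\supset T}$ span the functions of any $t$ positions, which gives (M2). ∎

## Appendix B. The Lower Bounds

### B.1. Proof of Theorem 1(ii) and (iii)

Choose $i,j$ with $\tau_{ij}=\tau$, and let $V=\sigma^{-1}\{i,j\}$. Suppose that $U\subset V$ depends only on $V$, the assignment and independent coins, and that every $S_u$ contains fewer than $\tau$ items of $U$.

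For each user, the adversary masks the cube in which the labels in $U$ are free. Given $V$, $U$, the other labels and all ratings, the labels in $U$ remain independent, with odds $\alpha_i:\alpha_j$. If $r\le n/2$, the error is at least $\alpha_*\mathbb E|U|/2$. For (iii), take $U=V$; this attack also works under adaptive assignment.

For (ii), it suffices to construct $U$ of size $s'=\lceil8s/\alpha_*\rceil$ with probability at least $1/2$. We may take $m$ as large as allowed. Extend the assignments to an infinite i.i.d. sequence and keep the first $\operatorname{Poisson}(2m)$ of them. With high probability these include all real users, and the counts of different tuples are independent.

Start from $U=\emptyset$. Call an item of $V$ *fresh* if it has not been examined and lies in no revealed tuple. While $|U|<s'$, examine a fresh item $v$ by revealing all users that contain $v$ and at least $\tau-1$ items of $U$. If there are none, add $v$ to $U$. The resulting set has the required property.

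Since $v$ is fresh, previously inspected tuples containing $v$ have count zero. The number of users revealed is thus conditionally Poisson, with mean at most
$$Cms^{\tau-1}/n^\tau\le\lambda:=\tfrac12\log(n/s).$$
Each step succeeds with probability at least $e^{-\lambda}$, so $\lceil4s'e^\lambda\rceil$ steps suffice with high probability. In expectation they consume $O(\sqrt{ns}\log(n/s))$ fresh items, which is at most $\alpha_*n/10$ when $s\le cn$. By Markov's inequality, the construction succeeds with probability at least $1/2$. ∎

For an arbitrary non-adaptive assignment, sample each item of $V$ with probability $\rho=Cs/n$, and delete the items of every user who has at least $\tau$ sampled items. Then $\mathbb E|U|\ge2\alpha_*\rho n-w2^wm\rho^\tau$. Hence $m=\Omega(n(n/s)^{\tau-1})$ is necessary.

### B.2. Proof of Theorem 2(ii)

Let $t=\tilde\tau=\tilde\tau_{ij}$ and $\rho=8s/(\alpha_*n)$. The adversary places each item of cluster $j$ in a secret set $Z$ with probability $\alpha_i\rho/(\alpha_j(1-\rho))$. Let $b$ equal $i$ on $Z$ and $\sigma$ elsewhere. Given $b$, the items of $b^{-1}(i)$ lie in $Z$ independently with probability $\rho$. Writing $h_2$ for binary entropy, we have $H(\sigma\mid b)\ge\alpha_*nh_2(\rho)$.

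The adversary keeps a set of *exposed* items, initially empty, and treats each user as follows.

- If $S_u$ contains fewer than $t$ unexposed items of $Z$, it masks the ball of radius $t-1$ whose center is $\sigma$ on exposed items and $b$ on the others.
- Otherwise there is an *alarm*. It answers honestly and exposes all of $S_u$.

Give the algorithm $b$ and all checks at the start. After each user, tell it whether there was an alarm and, if so, the labels of $S_u$. It can simulate the ratings from these messages. We condition on its coins.

Given this information, the unknown indicators of $Z$ follow a product law conditioned on a decreasing event. Suppose $S_u$ contains no checked, unexposed item of $Z$. By Harris's inequality (increasing and decreasing events are negatively correlated under a product law), an alarm then has probability at most $2^w\rho^t$. Every other alarm exposes a new checked item of $Z$. So the expected number of alarms is
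$$A\le2^wm\rho^t+r\rho\le c'\rho n,$$
where $c'\to0$ as $c\to0$.

By concavity, the messages have entropy at most $A\log(emK^w/A)$. Since $m\le n\rho^{-t}$, this is at most $c'\rho n\log(eK^w\rho^{-t-1}/c')$. The checked labels have entropy at most $rh_2(\rho)$ given $b$. For small $c$, the remaining entropy of $\sigma$ is therefore at least
$$\tfrac12\alpha_*n\rho\log(1/\rho)=4s\log(1/\rho).$$
By Fano's inequality, error at most $s$ would make it at most $s\log(eKn/s)$. This is a contradiction for small $s/n$. ∎

## Appendix C. Stable Posteriors

Let $h\sim\mu$ be a random labeling, with marginals $\nu_v$ and most likely labels $o(v)$. Put
$$D=\sum_v\big(1-\nu_v(o(v))\big),\qquad\Phi=\sum_vH(\nu_v).$$
Thus $D$ is the expected distance from $h$ to $o$. When $D\ge s$, Fano's inequality gives
$$H(\mu)+s\le\Phi+s\le CD\log(n/s).\tag{2}$$

Fix $\zeta>0$. A *batch* $Y=(Y_1,\dots,Y_w)$ consists of $w$ groups of $r_0=\lceil n/(\zeta s)\rceil$ checks of $h$. A superscript $Y$ denotes conditioning on it. Call $\mu$ *stable* if
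$$\mathbb E\sum_v\|\nu^Y_v-\nu_v\|_1\le\zeta D.$$

**Lemma 7** *If $D\ge s$ and $\mu$ is not stable, then $\mathbb E[\Phi^Y+s]\le(1-c\zeta^2/\log(n/s))(\Phi+s)$.*

*Proof.* The coordinates $i\ne o(v)$ carry at least half of $\|\nu_v^Y-\nu_v\|_1$. On them, write $|a-b|=|\sqrt a-\sqrt b|(\sqrt a+\sqrt b)$ and apply Cauchy–Schwarz. Since $\sum_i(\sqrt{a_i}-\sqrt{b_i})^2\le\mathrm{KL}(a\|b)$, we obtain
$$\zeta D<4\sqrt{D(\Phi-\mathbb E\Phi^Y)}.$$
Now use (2). ∎

Next fix a pattern $y\in[K]^w$ and weights $0\le a_l(v)\le\nu_v(y_l)$. Write $|\cdot|$ for total mass, and assume $|a_l|\ge c_0D$, where $c_0=\min\{\alpha_*/4,1/(2K^2)\}$. With $0/0=0$, define
$$z_l^h(v)=\frac{a_l(v)\mathbb 1_{h(v)=y_l}}{\nu_v(y_l)}\in[0,1],\qquad p^h_l=\frac{z^h_l}{|z^h_l|},\qquad p_l=\frac{a_l}{|a_l|}.$$
Note that $\mathbb Ez^h_l=a_l$. Let $\mathcal G$ be the event that $|z^h_l|\ge|a_l|/2$ for all $l$.

**Lemma 8** *For every $\delta>0$ there is $\zeta>0$ such that, if $\mu$ is stable and $D\ge s$, then*
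$$\Big\|\mathbb E\Big[\mathbb 1_{\mathcal G}\bigotimes_lp^h_l\Big]-\bigotimes_lp_l\Big\|_1\le\delta .$$

*Proof.* Here $o(1)$ refers to $\zeta\to0$ and is uniform in everything else. Stability gives
$$\mathbb E\big\|\mathbb E[z_l^h\mid Y]-a_l\big\|_1\le\zeta D=o(1)\,|a_l|.\tag{3}$$
The $Y$-measurable estimator $\frac n{r_0}\sum_{v\in Y_l}z^h_l(v)$ of $|z_l^h|$ has mean squared error at most $n|a_l|/r_0\le\zeta D|a_l|$. The conditional mean given $Y$ does at least as well. With (3), this yields
$$\mathbb E\big||z^h_l|/|a_l|-1\big|=o(1),\qquad\mu(\mathcal G)=1-o(1).$$

Scan $Y_l$, accepting each item $v$ with probability $z_l^h(v)$. Let $V_l$ be the first accepted item, or a failure symbol. Given $h$, the $V_l$ are independent. The law of $V_l$ on $[n]$ is a multiple $q^h_l$ of $p^h_l$, with mass at least $1-e^{-c_0/(2\zeta)}$ on $\mathcal G$. Hence $\mathbb E\|q_l^h-z^h_l/|a_l|\|_1=o(1)$.

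Since $V_1,\dots,V_{l-1}$ are randomized functions of $Y$, (3) also gives
$$\big\|\mathbb E[q^h_1\otimes\dots\otimes q_{l-1}^h\otimes(z_l^h/|a_l|-p_l)]\big\|_1=o(1).$$
In $\mathbb E\bigotimes_lq^h_l$, we may thus replace $q^h_w,\dots,q^h_1$ in turn by $p_w,\dots,p_1$, at total cost $o(1)$. Finally, $\mathbb E\|\bigotimes q_l^h-\mathbb 1_{\mathcal G}\bigotimes p^h_l\|_1=o(1)$. ∎

**Two reductions.** For given $n,m,r$, the algorithm and the adversary play a finite zero-sum game. By the minimax theorem, it suffices to construct an algorithm for each *known* randomized adversary, so posteriors are well defined. It also suffices to achieve error $3s$ and then rescale $s$.

Call a labeling *balanced* if each cluster has at least $\alpha_*n/2$ items. Let $\kappa>0$ be the minimum of $\gamma\Lambda(\mathcal B)-1$ over unmaskable sets $\mathcal B$.

## Appendix D. Proof of Theorem 1(i)

We use symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For i.i.d. $S_u$, independent uniform signs $\varepsilon_u$, a bounded class $\mathcal F$ and a convex increasing $\Psi:\mathbb R_+\to\mathbb R_+$,
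$$\mathbb E\Psi\Big(\sup_{g\in\mathcal F}\Big|\sum_u\big(|g(S_u)|-\mathbb E|g(S_u)|\big)\Big|\Big)\le\mathbb E\Psi\Big(4\sup_{g\in\mathcal F}\Big|\sum_u\varepsilon_ug(S_u)\Big|\Big).\tag{4}$$

### D.1. Plausible Labelings

For each pair $i\ne j$, fix an unmaskable cube $\{i,j\}^t\times\{k\}$ with $t=\tau_{ij}$. For each $x$, let $y(x)$ maximize $f(\cdot;x)$ on this cube. Then $\gamma\sum_xf(y(x);x)\ge1+\kappa$.

For $y$ in the cube, an *$(h,y,b)$-box* is a product $B=A_1\times\dots\times A_w$ in which $A_l$ is a $b$-subset of $h^{-1}(y_l)$ for $l\le t$, and $A_l=h^{-1}(y_l)$ for $l>t$. Let $\mathsf u_B=\mathbb 1_B/|B|$.

Fix a small $\delta>0$. Let $\mathcal C(h,b)$ be the convex hull of $0$ and the functions $\mathsf u_B$, over all $(h',y,b)$-boxes with $y$ in the cube and $h'$ balanced and within distance $b/\delta$ of $h$. With $(n)_w=n!/(n-w)!$, put
$$N_x(\phi)=\frac{(n)_w}m\sum_{u:X_u=x}\phi(S_u),\qquad N=\sum_xN_x .$$

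A balanced $h$ is *plausible* if, for all pairs $i\ne j$ and all integers $s/(4K^2)\le b\le n$:

- **(P1)** $N_x(\mathsf u_B)\ge\gamma f(y(x);x)-\delta$ for all $x$ and all $(h,y(x),b)$-boxes $B$;
- **(P2)** $N(|\phi-\phi'|)\le\|\phi-\phi'\|_1+\delta$ for all $\phi,\phi'\in\mathcal C(h,b)$.

**Lemma 9** *If $m\ge Cn(n/s)^{\tau-1}\log(n/s)$ with $C$ large, then $\sigma$ is plausible with probability at least $1-s/n$.*

*Proof.* The labeling $\sigma$ is balanced except with probability $e^{-cn}$. Condition on it, and fix $i,j,b$. At most $W=\exp(C_\delta b\log(n/s))$ boxes are involved. For each of them, $g=(n)_w\mathsf u_B(S_u)$ has mean at most one and lies in $[0,M]$, where $M=O((n/b)^\tau)$.

For (P1), count only honest users. Their contribution has mean $\gamma f(y(x);x)-O(1/s)$, where the correction accounts for tuples with repeated items. By Chernoff's bound, each inequality fails with probability at most $e^{-c\delta^2m/M}$.

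For (P2), apply (4) with $\Psi(z)=e^{\lambda z}$ to the functions $(n)_w(\phi-\phi')$. The sum on the right of (4) is linear in $\phi$ and $\phi'$, so its supremum is at most twice the maximum over single boxes. For $8\lambda M\le1$ we have $\mathbb E\cosh(8\lambda g)\le e^{64\lambda^2M}$. Taking $\lambda=\delta/(128M)$, the failure probability is at most
$$2W e^{m(64\lambda^2M-\lambda\delta)}=2We^{-\delta^2m/(256M)}.$$

Finally, $m/M$ is at least a constant times $Cb\log(n/s)$. For large $C$, the sum of these bounds over $i,j,b$ is at most $s/(2n)$. ∎

**Lemma 10** *For suitable constants $\delta$ and $\zeta$, every stable $\mu$ supported on plausible labelings has $D<s$.*

*Proof.* Suppose $D\ge s$. For some $i\ne j$, the weight $a(v)=\nu_v(j)\mathbb 1_{o(v)=i}$ has mass at least $D/K^2$. It satisfies $a(v)\le\min\{\nu_v(i),\nu_v(j)\}$.

Take the cube chosen for this pair. Set $a_l=a$ for $l\le t$. For $l>t$, set $a_l(v)=\nu_v(k_l)$, where $k_l$ is the cube's fixed label at position $l$. These weights are admissible in Lemma 8 for every pattern $y(x)$, and $\bigotimes p_l$ does not depend on $x$.

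Let $b=\lfloor|a|/2\rfloor\ge D/(4K^2)$. Choose $h_0$ in the support of $\mu$ within distance $D$ of $o$. By Markov's inequality, the event $\mathcal N$ that $h$ is within distance $b/\delta$ of $h_0$ has probability at least $1-8K^2\delta$. Adding a subscript $x$ to the objects of Lemma 8 for the pattern $y(x)$, define
$$\phi_x=\mathbb E\Big[\mathbb 1_{\mathcal G_x\cap\mathcal N}\bigotimes_lp^h_{l,x}\Big].$$
Then $\|\phi_x-\bigotimes p_l\|_1=O(\delta)$ for every $x$.

On $\mathcal G_x$ and for $l\le t$, the entries of $p^h_{l,x}$ are at most $1/b$. It is therefore a mixture of uniform laws on $b$-subsets of $h^{-1}(y_l(x))$. For $l>t$, it is uniform on $h^{-1}(k_l)$. So $\bigotimes_lp^h_{l,x}$ is a mixture of functions $\mathsf u_B$ over $(h,y(x),b)$-boxes, and $\phi_x\in\mathcal C(h_0,b)$.

Averaging (P1) over $h$ gives
$$\sum_xN_x(\phi_x)\ge1+\kappa-O(\delta).$$
On the other hand, fix any $x_0$. By (P2) for $h_0$,
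$$\sum_xN_x(\phi_x)\le N(\phi_{x_0})+\sum_xN(|\phi_x-\phi_{x_0}|)\le1+O(\delta).$$
The two bounds are incompatible for small $\delta$. ∎

### D.2. Completing the Proof

Condition on $\sigma$ being plausible. By Lemma 9, this costs at most $s$ in the error. Starting from the posterior given the ratings, take batches of checks until $D<s$, and then output $o$.

By Lemma 10, the posterior is unstable before each batch. Let $\eta=c\zeta^2/\log(n/s)$. By Lemma 7, $(\Phi+s)(1-\eta)^{-j}$ is a supermartingale, where $j$ counts the batches taken. The probability of taking $j$ batches is thus at most
$$(1+(n/s)\log K)(1-\eta)^j,$$
which is at most $s/n$ for $j=C\log^2(n/s)$. Stopping at that point uses $O((n/s)\log^2(n/s))$ checks and gives total error at most $3s$. ∎

## Appendix E. Proof of Theorem 2(i)

Condition on $\sigma$ being balanced, at negligible cost. Suppose the current posterior $\mu$ is stable and $D\ge s$. We show that some assignment reduces the expected entropy by $c(D/n)^{\tilde\tau}$.

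For some $i\ne j$, the weight
$$a(v)=\nu_v(j)\,\mathbb 1\{o(v)=i,\ \nu_v(j)\ge D/(2K^2n)\}$$
has mass at least $D/(2K^2)$. Take an unmaskable $ij$-ball $\mathcal B$ with center $k$ and radius at most $\tilde\tau$. Put $a_l=a$ if $k_l=i$. Otherwise put $a_l(v)=\nu_v(k_l)\mathbb 1\{\nu_v(k_l)\ge\alpha_*/4\}$, which has mass at least $\alpha_*n/4$.

Let $p=\bigotimes p_l$. For $y\in\mathcal B$ and $S=(v_l)$ in the support of $p$,
$$p(S)\,\frac{\mu(h(S)=y)}{\prod_l\nu_{v_l}(y_l)}=\mathbb E\prod_l\frac{z^h_l(v_l)}{|a_l|}\ge2^{-w}\,\mathbb E\Big[\mathbb 1_{\mathcal G}\prod_lp_l^h(v_l)\Big].$$
By Lemma 8, the last expectation is at least $p(S)/2$ outside a set of $p$-measure $2\delta$. Tuples with repeated items have $p$-measure $O(1/s)$. Also $\prod_l\nu_{v_l}(y_l)\ge c(D/n)^{\tilde\tau}$. For small $\delta$, some tuple $S$ of distinct items therefore satisfies
$$\mu(h(S)=y)\ge c(D/n)^{\tilde\tau}\quad\text{for all }y\in\mathcal B.$$

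Assign $S$ to the next user. Let $Q_y$ be the law of the answer given the history and $\sigma(S)=y$, and let $Q$ be its law given the history alone. Since $Q_y\ge\gamma f(y;\cdot)$,
$$1+\kappa\le\sum_x\max_{y\in\mathcal B}Q_y(x)\le1+\sum_{y\in\mathcal B}\mathrm{TV}(Q_y,Q).$$
By Pinsker's inequality, some $y\in\mathcal B$ has $\mathrm{KL}(Q_y\|Q)\ge c$. The answer thus carries information at least $c(D/n)^{\tilde\tau}$ about $\sigma$. By (2), this is at least $\eta'(H(\mu)+s)$, where
$$\eta'=\frac{c\,(s/n)^{\tilde\tau-1}}{n\log(n/s)}.$$

The algorithm outputs $o$ once $D<s$. Until then, it takes a batch of checks when $\mu$ is unstable and assigns such an $S$ when $\mu$ is stable. Neither action increases $\Phi$ or $H(\mu)$ in expectation. Apply the supermartingale argument of Appendix D.2 to $\Phi+s$ and to $H(\mu)+s$. Except with probability $s/n$, the algorithm stops within $C\log^2(n/s)$ batches and $C\log(n/s)/\eta'$ users. Stopping it at these limits gives error at most $3s$. ∎

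## Appendix F. Proof of Theorem 3

Each $R_l$ has Hilbert–Schmidt norm at most one. So it has at most $\theta^{-2}$ singular values above $\theta$, and the corresponding singular functions are bounded by $1/\theta$. Refining by rounding their values keeps $|\mathcal P_G|$ below a constant $M=M(\delta,w)$, and the running time is polynomial.

If $z:[n]\to[-1,1]$ has mean zero on every cell of $\mathcal P_{g+1}$, its inner product with each of these singular functions is at most $\theta^2$ in absolute value. Hence
$$\|R_l^*z\|_2\le2\theta.\tag{5}$$

With probability $1-O(\delta)$, the following statements hold together.

- Lemma 6 applies to every $J$, with accuracy $\delta/M^w$.
- The cluster proportions are within $\delta$ of $\alpha$.
- For every partition into at most $M$ cells, the empirical law of the cells and labels $(\mathbf c,k)$ of a user's items is $\delta$-close in $\ell_1$ to its law for independent uniform items.
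- For every such partition, the frequencies of honest users with given $(\mathbf c,k,x)$ are $\delta$-close in $\ell_1$ to that law times $\gamma f(k;x)$.

The last two follow from Hoeffding's inequality and a union bound over $M^n$ partitions, since $m\ge Cn$. For walks, the expectations are controlled by (7) below.

Let $\nu^g_v$ be the distribution of true labels in the cell of $\mathcal P_g$ containing $v$. The increments in $g$ are orthogonal, so some $g<G$ satisfies
$$\frac1n\sum_v\|\nu^{g+1}_v-\nu^g_v\|_2^2\le\delta^2.$$
Fix this round, and fix $x$, $J$ and $y_J$. For each $\mathbf c\in\mathcal P_g^w$, consider $\frac1m\sum_{u\in T}\prod_{l\in J}z_l(S_{u,l})$ with $z_l(v)=\mathbb 1_{\sigma(v)=y_l}$.

First replace each $z_l(v)$ by $\nu_v^{g+1}(y_l)$. By Lemma 6, (5) and telescoping, the sum changes by at most $(2t+2)\theta$. The total change over all $\mathbf c$ is $O(\delta)$. Next replace $\nu^{g+1}$ by $\nu^g$. By the choice of $g$ and the third statement above, the total change is again $O(\delta)$.

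Now pick a uniform user, with hints $\nu^g_{S_{u,l}}$, true labels $\sigma(S_{u,l})$ and answer $X_u$. Let $\pi$ be the law of $\nu^g_v$ for uniform $v$. We have just shown that the third relation in (1) holds up to $O(\delta)$, uniformly in $F$. The first two relations and the condition on the mean of $\pi$ hold up to $O(\delta)$ by the statements above.

Any weak limit of such laws as $\delta\to0$ is a $t$-mask. By compactness, for small enough $\delta$,
$$\frac1n\sum_v\big(1-\max_i\nu^g_v(i)\big)\le e_t+\epsilon/2.$$
The same bound holds for the finer partition $\mathcal P_G$. With $O(MK/\epsilon^2)$ checks, the joint law of cell and label is estimated within expected $\ell_1$ distance $\epsilon/4$. Naming the cells therefore adds at most $\epsilon n/4$ to the error. The exceptional event adds $O(\delta n)$. ∎

### F.1. Proof of Lemma 6

We construct a symmetric compact convex set $\mathcal K$ of functions $[n]^J\to[-1,1]$. It will contain all products $\prod_lz_l$, be described by a semidefinite program of polynomial size, and satisfy
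$$\sup_{\phi\in\mathcal K}\Big(\frac1m\sum_u|\phi(S_{u,J})|-\frac1{n^t}\sum_v|\phi(v)|\Big)\le\frac\theta2\tag{6}$$
with probability at least $1-\theta$.

This suffices. By the minimax theorem, for every $T$,
$$\min_R\max_{\phi\in\mathcal K}\Big(\frac1m\sum_{u\in T}\phi(S_{u,J})-\frac1{n^t}\sum_vR(v)\phi(v)\Big)\le\frac\theta2.$$
The inner maximum is a convex function of $R$ computed by semidefinite programming, so the ellipsoid method finds $R$ with value at most $\theta$.

Under random assignment, let $\mathrm{Rad}=\mathbb E\sup_{\phi\in\mathcal K}\frac1m\sum_u\varepsilon_u\phi(S_{u,J})$. By (4) and Markov's inequality, (6) follows once $\mathrm{Rad}$ is small. All vectors below have norm at most one.

**Even $t=2j$** (as in Srebro and Shraibman, 2005). Let $\mathcal K$ consist of the functions $\phi(a,b)=\langle U_a,V_b\rangle$, where $a,b\in[n]^j$. Grothendieck's inequality says that the maximum of a linear functional over $\mathcal K$ is at most twice its maximum over scalars $U_a,V_b=\pm1$. There are $4^{n^j}$ such choices, so $\mathrm{Rad}\le4\sqrt{n^j/m}$.

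**Odd $t=2j+1$** (using the Cauchy–Schwarz step of Barak and Moitra, 2016, and Allen et al., 2015). Let $\mathcal K$ consist of the functions $\phi(a,b,v)=\langle W_{ab},Z_v\rangle$, with $v\in[n]$, for which there are vectors satisfying
$$\langle W_{ab},W_{a'b'}\rangle=\langle U_{aa'},V_{bb'}\rangle.$$
Write $S_{u,J}=(a_u,b_u,v_u)$. By Cauchy–Schwarz over $v$,
$$\Big(\sum_u\varepsilon_u\phi(S_{u,J})\Big)^2\le nm+n^t\Big\|\sum_vM_v\Big\|,\qquad M_v=\sum_{\substack{u\ne u'\\v_u=v_{u'}=v}}\varepsilon_u\varepsilon_{u'}\,\mathbf e_{(a_u,a_{u'})}\mathbf e_{(b_u,b_{u'})}^\top .$$

Since $m/n^{j+1}=O(n^{-1/2}\log n)$, with high probability no pair $(a,v)$ or $(b,v)$ occurs $2j+4$ times. Each $M_v$ then has $O(1)$ terms in every row and column.

For fixed $a,a'$, at most $3\sqrt n\log n$ users have $a_u\in\{a,a'\}$, except with probability $n^{-\omega(1)}$. Each of them repeats the value $v_u$ of an earlier one with conditional probability $O(n^{-1/2}\log n)$. By Chernoff's bound and a union bound, with high probability every row of $\sum_vM_v$ has $O(\log^2n)$ terms. The same holds for columns.

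Given such an assignment, the $M_v$ are independent and centered, with norms at most $B=O(1)$. The norms of $\sum_v\mathbb EM_vM_v^\top$ and $\sum_v\mathbb EM_v^\top M_v$ are at most $V=O(\log^2n)$. For $d\times d$ matrices, the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) gives
$$\mathbb E\Big\|\sum_vM_v\Big\|\le\sqrt{2V\log(2d)}+\tfrac13B\log(2d)=O(\log^{3/2}n).$$
Since $m^2\ge n^t\log^2n$, we conclude that $\mathrm{Rad}=o(1)$.

**Walks.** Let $\mathcal K$ consist of the functions $\phi(v)=\langle U,A_1(v_1)\cdots A_w(v_w)W\rangle$, where the $A_l(v)$ are contractions. This is the class studied by Gribling and Laurent (2019).

It has a semidefinite description. Put $W_{v_l\dots v_w}=A_l(v_l)\cdots A_w(v_w)W$. A contraction sending $W_a$ to $W_{va}$, for all words $a$ of a given length, exists if and only if $\mathrm{Gram}(W_{va})_a\preceq\mathrm{Gram}(W_a)_a$. Taking tensor products also shows that $\mathcal K$ is closed under pointwise multiplication.

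Let the walk operator be within $\lambda$ of the averaging operator in norm. Replacing its $w-1$ occurrences one at a time changes the expectation of $\phi$ by at most $(w-1)\lambda$. A walk repeats a vertex with probability at most $w^2(\lambda+1/n)$. Therefore
$$\Big|\mathbb E\phi(S_u)-\frac1{n^w}\sum_v\phi(v)\Big|=O(\lambda+1/n)\qquad(\phi\in\mathcal K).\tag{7}$$
Approximate $|z|$ on $[-1,1]$ by a polynomial and apply (7) to the powers of $\phi$. For small $\lambda$, this gives $\mathbb E|\phi(S_u)|\le n^{-w}\sum_v|\phi(v)|+\theta/4$ throughout $\mathcal K$.

Finally, there are only $O(n)$ possible walks. For $m\ge Cn$, their empirical law is within $\theta/4$ of their true law in $\ell_1$, with probability at least $1-\theta$. This proves (6). ∎

## Appendix G. Proof of Theorem 4

Take an optimal $t$-mask with finitely many hints and kernels $Q_\nu(k;x)$. Let $\bar Q_\nu(x)$ be the average of $Q_\nu(k;x)$ over $k\sim\bigotimes_l\nu_l$. Under $\mathbb P$, the adversary plays the mask. Under $\mathbb P_0$, the answers follow $\bar Q_\nu$ instead. The side information consists of all hints and $r+1$ checks, and it has the same law in both cases.

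**(i)** Run the algorithm with the first $r$ checks, and compare its output with the last check. They disagree with probability at most $e_t-\epsilon$ under $\mathbb P$. Under $\mathbb P_0$, the ratings are independent of $\sigma$ given the hints, so they disagree with probability at least $e_t(1-r/n)$.

**(ii)** Put $L_\sigma(S,x)=Q_\nu(\sigma(S);x)/\bar Q_\nu(x)-1$ wherever $\bar Q_\nu(x)>0$. Let $\sigma,\sigma'$ be independent copies given the side information. Under $\mathbb P_0$ the users are conditionally i.i.d., and the likelihood ratio is $\mathbb E_\sigma\prod_u(1+L_\sigma(S_u,X_u))$. Expanding the product, the squared norm of its components of degrees $1$ to $d$ is
$$\sum_{j=1}^d\binom mj\,\mathbb E\langle L_\sigma,L_{\sigma'}\rangle^j,\tag{8}$$
where the inner product is over one user under $\mathbb P_0$. By Cauchy–Schwarz, it suffices to show that (8) is $o(1)$.

Let $\chi_v(i)=\mathbb 1_{\sigma(v)=i}-\nu_v(i)$, and define $\chi'$ from $\sigma'$ in the same way. By (M2), $L_\sigma(S,x)$ is a bounded linear combination of products of $\chi$'s at $t+1$ or more positions. Hence $\langle L_\sigma,L_{\sigma'}\rangle$ is a bounded linear combination of averages of products $\prod_lg_l(v_l)$ over distinct tuples. In each product, at least $t+1$ factors belong to the finite family
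$$\mathbb 1_{\nu_v=\nu}\,\chi_v(i),\qquad\mathbb 1_{\nu_v=\nu}\,\chi'_v(i),\qquad\mathbb 1_{\nu_v=\nu}\,\chi_v(i)\chi_v'(i').$$

Let $\Delta=n^{-1/2}+\max_g|\frac1n\sum_vg(v)|$, with the maximum over this family. On unchecked items, the summands are bounded, conditionally independent and centered. Since $r\le\sqrt n$, Hoeffding's inequality gives $\mathbb E\Delta^a\le(Ca/n)^{a/2}$ for all $a\ge1$.

Remove the distinctness constraint by inclusion–exclusion. A block of $b\ge2$ coinciding positions contributes $O(n^{1-b})=O(\Delta^b)$. Thus $|\langle L_\sigma,L_{\sigma'}\rangle|\le C\Delta^{t+1}$. For $d\le n^{\xi/(t+1)}$, the sum (8) is at most
$$\sum_{j=1}^d\big(Cm(j/n)^{(t+1)/2}\big)^j\le\sum_{j\ge1}(Cn^{-\xi/2})^j=o(1).\qquad∎$$
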